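# Sharp analyticity thresholds for strong convergence without regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the Taylor coefficients of the data must decay for splitting algorithms in a real Hilbert space to converge in norm with no regularization term. We assume that some solution lies in the interior of the constraint set. For common solutions of a monotone inclusion and of the fixed point problem of a strict pseudocontraction, the unregularized algorithm with constant parameters converges in norm if the data are entire with $n$th Taylor coefficients $O(\exp(-\exp(cn^2)))$. This covers all polynomial data. For convex minimization, the forward-backward algorithm converges in norm if the objective is entire with coefficients $O(\exp(-cn^{4/3}))$. Neither of the exponents $2$ and $4/3$ can be lowered. In particular, an entire convex function on $\ell^2$ can have gradient iterates, proximal iterates and a gradient trajectory that converge only weakly.

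*Keywords:* Monotone mapping, strict pseudocontraction, Mann iteration, proximal point algorithm, strong convergence, entire mapping.

*2020 MSC:* 47H05, 47H09, 47J25, 41A17, 90C25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $C\subset H$ is a nonempty closed convex set with normal cone mapping $N_C$.

For $\lambda\in[0,1)$, a mapping $T:C\to C$ is *$\lambda$-strictly pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$
The case $\lambda=0$ is that of *nonexpansive* mappings. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C\times C$. It is *inverse $\kappa$-strongly monotone*, where $\kappa>0$, if this quantity is at least $\kappa\|Ax-Ay\|^2$. If $M:C\to H$ is continuous and monotone, then $B=M+N_C$ is maximal monotone [20], so its resolvents $(I+hB)^{-1}:H\to C$ are nonexpansive.

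To find a point of $\Omega=(A+B)^{-1}(0)\cap Fix(T)$, Cho, Latif and Qin [8] use the scheme
$$\begin{cases}z_n=\alpha_nSx_n+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tx_n\big),\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)x_n,\end{cases}\tag{1.1}$$
where $y_n\in C$ equals $(I+h_nB)^{-1}(z_n-h_nAz_n)$ up to summable errors. The term $\alpha_nSx_n$ is a regularization of Halpern type [13]: $S$ is a Banach or Meir–Keeler contraction, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It is there to produce norm convergence, which can fail when $\alpha_n=0$.

Such failures were found by Genel and Lindenstrauss [10] for the Mann iteration, by Baillon [1] for convex gradient flows, by Güler [12] for the proximal point algorithm and by Hundal [14] for alternating projections; see also [3]. Recent work gives similar examples for Cesàro means [4, 5] and for accelerated gradient methods [9].

In the other direction, no regularization is needed under compactness, under the convergence condition of Nevanlinna and Reich [16], or under symmetry. Bruck [7] treated even functions, and Baillon, Bruck and Reich [2] treated odd mappings. Weaker symmetry conditions were used by Brézis and Browder [6], Gripenberg [11] and Okochi [17]. For gradient flows, analyticity gives convergence of bounded trajectories in finite dimensions [15], and also in infinite dimensions when it is combined with elliptic structure and compactness [21].

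We ask whether regularity of the data can replace the regularization in (1.1), with no compactness, symmetry or error bound. We call a mapping $G$ from $H$ to $H$ or to $\mathbb R$ *entire* if $G=\sum_{n\ge0}G_{[n]}$, where $G_{[n]}$ is a continuous $n$-homogeneous polynomial and the numbers
$$c_n(G)=\sup_{x\in\mathbb B}\|G_{[n]}x\|$$
satisfy $c_n(G)^{1/n}\to0$. For $\rho>0$, define two classes of entire mappings by
$$\begin{aligned}G\in\mathcal D_\rho&\iff c_n(G)=O\big(\exp(-\exp(cn^\rho))\big)\ \text{ for some }c>0,\\ G\in\mathcal E_\rho&\iff c_n(G)=O\big(\exp(-cn^\rho)\big)\ \text{ for some }c>0.\end{aligned}$$
Both classes contain all continuous polynomials. For problems with a solution in the interior of $C$, we prove the following.

* If $T$, $A$ and $M$ extend to members of $\mathcal D_2$, then (1.1) with $\alpha_n=0$ and admissible constant parameters converges in norm (Theorem 2.1). This fails in $\mathcal D_\rho$ for every $\rho<2$ (Theorem 2.2).
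* For convex minimization by the forward-backward algorithm, an objective in the much larger class $\mathcal E_{4/3}$ is enough (Theorem 2.3). This fails in $\mathcal E_\rho$ for every $\rho<4/3$ (Theorem 2.4).

We know of no earlier strong convergence theorem for general polynomial monotone mappings, and of no earlier real-analytic counterexample.

The positive proofs start from the classical idea of testing an orbit against reflections of its later points [2, 6, 7, 11, 17]. For a convex polynomial, Chebyshev's inequality supplies a fixed admissible reflection ratio, and the classical method applies. For our data the ratio degenerates along the orbit, and the thresholds come from estimating the accumulated effect. The counterexamples follow Baillon's plan [1] of chaining blocks with decreasing weights. Here the blocks are polynomials, and their degrees must be balanced against the weights.

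On any bounded set, the Taylor polynomial of degree $d$ approximates $G$ to within
$$E_d=K\exp\big(-\tfrac12e^{cd^2}\big)\ \text{ if }G\in\mathcal D_2,\qquad E_d=K\exp\big(-\tfrac c2d^{4/3}\big)\ \text{ if }G\in\mathcal E_{4/3},\tag{1.2}$$
with $K$ independent of $d$. This follows by estimating $\sum_{n>d}c_n(G)R^n$.

We need six lemmas, the first four of which are standard. We write $\mathcal T_n$ for the Chebyshev polynomials, and $|r|_1$ for the sum of the absolute values of the coefficients of a real polynomial $r$.

**Lemma 1.1** ([18]). *Let $\Omega\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for each $p\in\Omega$ and all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$. In particular, if $\Phi:C\to C$ is nonexpansive, has a fixed point, and satisfies $\Phi^{n+1}x-\Phi^nx\to0$, then $\{\Phi^nx\}$ converges weakly to a fixed point.*

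**Lemma 1.2.** *Let $\Phi_n:C\to C$ be nonexpansive and let $\Omega$ be closed. Suppose that, for all $k$ and all $x\in C$, the sequence $\{\Phi_n\cdots\Phi_kx\}_{n\ge k}$ converges in norm to a point of $\Omega$. Then so does every sequence $\{x_n\}\subset C$ with $\sum\|x_{n+1}-\Phi_nx_n\|<\infty$.*

*Proof.* Let $p_k\in\Omega$ be the limit of $\Phi_n\cdots\Phi_kx_k$. Then $\limsup_n\|x_n-p_k\|\le\sum_{i\ge k}\|x_{i+1}-\Phi_ix_i\|$, which tends to $0$ as $k\to\infty$. So $\{x_n\}$ is a Cauchy sequence with limit in $\Omega$. □

**Lemma 1.3.** *Suppose that $\varphi:[-1,1]\to\mathbb R$ is uniformly within $E$ of a polynomial of degree at most $d$, and that $|\varphi|\le D$ on $[0,1]$. Then*
$$|\varphi(-a)|\le2e^{2d\sqrt a}(D+E),\qquad0\le a\le1.$$

*Proof.* By Chebyshev's extremal inequality [19], the polynomial has modulus at most $\mathcal T_d(1+2a)(D+E)$ at $-a$. Since $1+2a\le\cosh(2\sqrt a)$, we have $\mathcal T_d(1+2a)\le e^{2d\sqrt a}$. □

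**Lemma 1.4.** *Let $m,N\ge1$ be integers, let $\sigma>0$, and put $\varphi(t)=(t+1/m)^{-\sigma}$. There is a real polynomial $r$ of degree at most $N$ such that $|r|_1\le3(2m)^\sigma6^N$ and*
$$|r^{(j)}(t)-\varphi^{(j)}(t)|\le K_0(2m)^\sigma m^3e^{-N/(2\sqrt m)},\qquad t\in[0,1],\ j=0,1,2,$$
*where $K_0$ is an absolute constant.*

*Proof.* The function $\varphi$ is holomorphic and bounded by $(2m)^\sigma$ inside the ellipse with foci $0,1$ that passes through $-1/(2m)$. Since $\cosh(1/\sqrt m)\le1+1/m$, Bernstein's estimate [22, Theorem 8.1] gives
$$\varphi(t)=\sum_{n\ge0}a_n\mathcal T_n(1-2t),\qquad|a_n|\le2(2m)^\sigma e^{-n/\sqrt m}.$$
Let $r$ be the sum over $n\le N$. The coefficients of $\mathcal T_n(1-2t)$ alternate in sign, so $|\mathcal T_n(1-2t)|_1=\mathcal T_n(3)\le6^n$. This gives the first bound. On $[0,1]$, the $j$th derivative of $\mathcal T_n(1-2t)$ is bounded by $(2n^2)^j$, by Markov's inequality. The second bound follows from $\sum_nn^4e^{-n/(2\sqrt m)}=O(m^{5/2})$. □

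The next lemma turns information on single lines through a zero into an estimate for pairs of points.

**Lemma 1.5.** *Let $X\subset H$ be convex, with $0\in X$ and $-a_0X\subset X$ for some $a_0\in(0,1]$. Let $G:H\to H$ be monotone on $X$, with $G0=0$, and put $D(x)=\langle Gx,x\rangle$. Let $d\ge1$. Suppose that, for each $x\in X$, the function $\varphi_x(s)=\langle G(sx),x\rangle$ is within $E$ of a polynomial of degree at most $d$ on $[-1,1]$. Then, for all $x,y\in X$ and $b\in(0,1]$,*
$$\langle Gx-Gy,x-y\rangle\le\frac{32}{a_0}\Big[b^{-1}\big(D(x)+E\big)+d^2e^{2d\sqrt b}\big(D(y)+E\big)\Big].$$

*Proof.* Put $s=a_0d^{-2}$, $t=a_0b$, $x'=-sx$ and $y'=-ty$. Monotonicity at the pairs $(x,y')$, $(x',y)$ and $(x',y')$ gives
$$\begin{aligned}-t\langle Gx,y\rangle+\langle Gy',x\rangle&\le D(x)+D(y'),\\ -s\langle Gy,x\rangle+\langle Gx',y\rangle&\le D(x')+D(y),\\ -t\langle Gx',y\rangle-s\langle Gy',x\rangle&\le D(x')+D(y').\end{aligned}$$
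Divide these by $t$, $s$ and $st$, respectively, and add. On the left, the terms containing $Gx'$ and $Gy'$ cancel. As $D(x')=s|\varphi_x(-s)|$ and $D(y')=t|\varphi_y(-t)|$, we obtain
$$-\langle Gx,y\rangle-\langle Gy,x\rangle\le\frac{D(x)+2|\varphi_x(-s)|}{t}+\frac{D(y)+2|\varphi_y(-t)|}{s}.$$
By monotonicity, $0\le\varphi_x\le D(x)$ and $0\le\varphi_y\le D(y)$ on $[0,1]$. Lemma 1.3 therefore gives
$$|\varphi_x(-s)|\le2e^2(D(x)+E),\qquad|\varphi_y(-t)|\le2e^{2d\sqrt b}(D(y)+E).$$
Add $D(x)+D(y)$ to both sides of the preceding inequality and use $2+4e^2<32$. □

Both counterexamples rest on the following shadowing lemma.

**Lemma 1.6.** *Let $G:H\to H$ be continuous and monotone, with $G^{-1}(0)=\{0\}$, and inverse $1$-strongly monotone on $\mathbb B$. Let $\{e_k\}$ be an orthonormal sequence. Suppose that, for all large $k$, there are a $C^2$ curve $u_k:[0,\tau_k]\to\mathbb B$ with $u_k(0)=e_k$ and a nonincreasing function $\varepsilon_k$ such that*
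$$\max\{\|u_k'+Gu_k\|,\|u_k''\|\}\le\varepsilon_k\quad\text{on }[0,\tau_k].$$
*Suppose also that the numbers*
$$\delta_k=2\varepsilon_k(0)+2\int_0^{\tau_k}\varepsilon_k+\max\|u_k'\|+\|u_k(\tau_k)-e_{k+1}\|$$
*are summable. Then there is $x_0\in\mathbb B$ such that, for every $h\in(0,1]$, the sequences $\{(I-hG)^nx_0\}$ and $\{(I+hG)^{-n}x_0\}$ converge weakly to $0$ but not in norm. The solution of $x'=-Gx$, $x(0)=x_0$, does not converge in norm either.*

*Proof.* Let $\Phi$ be $I-hG$ or $(I+hG)^{-1}$. It is a nonexpansive self-mapping of $\mathbb B$, and $\|x-\Phi x\|^2\le\|x\|^2-\|\Phi x\|^2$ there. By Lemma 1.1, its orbits converge weakly to $0$.

For $0\le\theta\le\tau_k-h$, Taylor's formula gives
$$\|u_k(\theta+h)-\Phi u_k(\theta)\|\le2h\varepsilon_k(\theta).$$
For the resolvent, one first bounds the left side by $\|u_k(\theta+h)+hGu_k(\theta+h)-u_k(\theta)\|$. Summing over $n_k=\lfloor\tau_k/h\rfloor$ steps, we get $\|\Phi^{n_k}e_k-e_{k+1}\|\le\delta_k$.

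Choose $k_1$ with $\sum_{k\ge k_1}\delta_k\le1/2$, and put $x_0=e_{k_1}$. The orbit of $x_0$ passes within $1/2$ of every $e_k$ with $k\ge k_1$, so it is not relatively compact. The same argument applies to the nonexpansive flow, because monotonicity gives $\frac d{d\theta}\|x-u_k\|\le\varepsilon_k$ almost everywhere along any solution $x$. □

## 2. Main results

We begin with the scheme (1.1) without its regularization term.

**Theorem 2.1.** *Let $T:C\to C$ be $\lambda$-strictly pseudocontractive, let $A:C\to H$ be inverse $\kappa$-strongly monotone, and let $B=M+N_C$ with $M:C\to H$ monotone. Assume that $T$, $A$ and $M$ are restrictions of members of $\mathcal D_2$, and that $\Omega=(A+B)^{-1}(0)\cap Fix(T)$ meets the interior of $C$. Fix $\beta\in(\lambda,1)$, $h\in(0,2\kappa)$ and $\gamma\in(0,1]$. Let $x_0\in C$ and*
$$z_n=\beta x_n+(1-\beta)Tx_n,\qquad x_{n+1}=\gamma y_n+(1-\gamma)x_n,$$
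*where $y_n\in C$ and $\sum_n\|y_n-(I+hB)^{-1}(z_n-hAz_n)\|<\infty$. Then $\{x_n\}$ converges in norm to a point of $\Omega$.*

*Proof.* We use the class $\mathcal D_2$ only through polynomial approximation with the error (1.2), which is preserved by translations. So we may assume that $0\in\Omega\cap\operatorname{int}C$. Then $A0+M0=0$. Put
$$G_1=(1-\beta)(I-T),\qquad G_2=h(A-A0),\qquad G_3=h(M-M0),$$
$$\Phi_1=I-G_1,\qquad\Phi_2=I-G_2,\qquad\Phi_3=(I+G_3+N_C)^{-1}.$$
An exact step of the algorithm is $V=(1-\gamma)I+\gamma U$, where $U=\Phi_3\Phi_2\Phi_1$. Since $\beta>\lambda$ and $h<2\kappa$, there is $\sigma\in(0,1]$ such that
$$2\langle G_ix-G_iy,x-y\rangle\ge(1+\sigma)\|G_ix-G_iy\|^2,\qquad x,y\in C,\ i=1,2.$$
Hence $\Phi_1,\Phi_2,\Phi_3,U,V$ are nonexpansive and fix $0$. For such a mapping, write $\Delta_\Phi x=\|x\|^2-\|\Phi x\|^2\ge0$.

*Step 1: Weak convergence.* For $i=1,2$, we have
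$$\Delta_{\Phi_i}x\ge\sigma\max\{\|G_ix\|^2,\langle G_ix,x\rangle\}.\tag{2.1}$$
If $\hat x=\Phi_3x$, then $x=\hat x+G_3\hat x+\zeta_x$ with $\zeta_x\in N_C\hat x$, and
$$\Delta_{\Phi_3}x=2\langle G_3\hat x,\hat x\rangle+2\langle\zeta_x,\hat x\rangle+\|x-\hat x\|^2.\tag{2.2}$$
All three terms are nonnegative. Moreover,
$$\begin{aligned}\|x-y\|^2-\|Vx-Vy\|^2={}&\gamma\big(\|x-y\|^2-\|Ux-Uy\|^2\big)\\&+\gamma(1-\gamma)\|(I-U)x-(I-U)y\|^2.\end{aligned}\tag{2.3}$$
These relations give $\|x-Vx\|^2\le(3/\sigma)\Delta_Vx$. If $Vx=x$, then $\Delta_Ux=0$, so $Tx=x$ by (2.1), and then $x=(I+hB)^{-1}(x-hAx)$. Thus $Fix(V)=\Omega$.

By Lemma 1.2, it suffices to treat $x_n=V^nx_0$. Fix $R>\|x_0\|$ and put $\Delta_n=\Delta_Vx_n$, so that $\sum\Delta_n\le R^2$. Since $\|x_{n+1}-x_n\|$ is nonincreasing,
$$\|x_{n+1}-x_n\|^2\le\frac{3R^2}{\sigma(n+1)}.\tag{2.4}$$
By Lemma 1.1, $x_n\rightharpoonup\bar x\in\Omega$.

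*Step 2: An upper bound on the decrease of distances.* Put $X=C\cap R\mathbb B$, and choose $a_0\in(0,1]$ with $-a_0X\subset X$. Lemma 1.5 applies to $G_1,G_2,G_3$ for every $d\ge1$, with $E=E_d$ of the first form in (1.2). We claim that, for $\Phi=V$ and some constant $K$,
$$\|x-y\|^2-\|\Phi x-\Phi y\|^2\le K\Big[b^{-1}(\Delta_\Phi x+E_d)+d^2e^{2d\sqrt b}(\Delta_\Phi y+E_d)\Big]\tag{2.5}$$
for all $x,y\in X$, $d\ge1$ and $b\in(0,1]$. Note that both weights in the bracket are at least $1$.

For $\Phi=\Phi_1$ or $\Phi_2$, the left side is at most $2\langle G_ix-G_iy,x-y\rangle$. So (2.5) follows from Lemma 1.5 and (2.1).

For $\Phi=\Phi_3$, let $x,y\in R\mathbb B$, so that $\hat x,\hat y\in X$. The left side equals
$$2\langle G_3\hat x-G_3\hat y,\hat x-\hat y\rangle+2\langle\zeta_x-\zeta_y,\hat x-\hat y\rangle+\|(x-\hat x)-(y-\hat y)\|^2.$$
Lemma 1.5 bounds the first term. Since $-a_0\hat x,-a_0\hat y\in C$, the second is at most $2(1+a_0^{-1})(\langle\zeta_x,\hat x\rangle+\langle\zeta_y,\hat y\rangle)$. The third is at most $2\|x-\hat x\|^2+2\|y-\hat y\|^2$. Now (2.2) gives (2.5) for $\Phi_3$.

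The left side of (2.5) and the quantities $\Delta_\Phi$ add under composition, so (2.5) holds for $U$. By (2.3) with $y=0$, we have $\Delta_Vx=\gamma\Delta_Ux+\gamma(1-\gamma)\|x-Ux\|^2$. Hence the last term of (2.3) is at most $2\Delta_Vx+2\Delta_Vy$, and the claim follows.

*Step 3: Norm convergence.* For $j\ge1$, put
$$N_j=2^{6^j},\qquad d_j=\lceil\sqrt{2j/c}\,\rceil,\qquad s_j=\sum_{N_j\le n<N_{j+1}}\Delta_n,$$
where $c$ is the constant in (1.2). Fix $n_0$, take $j$ with $N_j>n_0$, and write $N=N_j$, $d=d_j$. Split $[N^2,2N^2)$ into $N$ blocks of length $N$. One of them, say $[l,l+N)$ with $l=l_j$, satisfies
$$\sum_{l\le n<l+N}\Delta_n\le R^2/N.$$

Apply (2.5) to $(x,y)=(x_n,x_{n+l})$. Use $b=1$ for $n_0\le n<N$, and $b=d^{-2}$ for $N\le n<N^5$. In the second range, both $n$ and $n+l$ lie in $[N_j,N_{j+1})$. Summing, and bounding $\|x_{N^5}-x_{N^5+l}\|$ by (2.4), we obtain
$$\begin{aligned}\|x_{n_0}-x_{n_0+l}\|^2\le{}&K\sum_{n\ge n_0}\Delta_n+9Kd^2s_j\\&+Kd^2e^{2d}\Big(\frac{R^2}N+2N^5E_d\Big)+\frac{12R^2}{\sigma N}.\end{aligned}$$
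The second line tends to $0$ as $j\to\infty$, because $d=O(\sqrt j)$, $E_d=O(\exp(-e^{2j}/2))$ and $e^2>6$. Since $\sum s_j<\infty$ and $d_j^2=O(j)$, we also have $\liminf_jd_j^2s_j=0$. As $l_j\to\infty$, weak lower semicontinuity of the norm yields
$$\|x_{n_0}-\bar x\|^2\le K\sum_{n\ge n_0}\Delta_n.$$
Letting $n_0\to\infty$ completes the proof. □

We now show that the exponent $2$ is optimal. In both counterexamples, $m_k$ denotes the least odd integer not smaller than $k\log^2k$, for $k\ge3$. Thus $\sum1/m_k<\infty$ and $m_{k+1}/m_k\to1$.

**Theorem 2.2.** *On $H=\ell^2$ there are a monotone mapping $G:H\to H$ and a point $x_0\in\mathbb B$ with the following properties.*

1. *$G\in\mathcal D_\rho$ for every $\rho<2$, $G^{-1}(0)=\{0\}$, and $G$ is inverse $1$-strongly monotone on $\mathbb B$.*
2. *For every $h\in(0,1]$, the sequences $\{(I-hG)^nx_0\}$ and $\{(I+hG)^{-n}x_0\}$ converge weakly to $0$ but not in norm.*

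*Consequently, Theorem 2.1 fails if any one of $T$, $A$, $M$ is only required to extend to a member of $\bigcap_{\rho<2}\mathcal D_\rho$.*

*Proof.* Regard $Y=L^2([-1,1],(1-|v|)\,dv;\mathbb C)$ as a real Hilbert space. Let $e$ be the constant function $1$, and let $\Theta$ be multiplication by $iv$. Then $\|e\|=1$, $\Theta$ is skew-adjoint, $\|\Theta\|\le1$, and
$$0\le\langle\exp(-\theta\Theta)e,e\rangle=\frac{2(1-\cos\theta)}{\theta^2}\le\min\{1,4\theta^{-2}\}.\tag{2.6}$$
We realize $H$ as the orthogonal sum of copies $Y_k$ of $Y$, $k\ge k_0$, and let $e_k$ be the copy of $e$ in $Y_k$. The index $k_0$ is taken so large that all the estimates below hold. Put
$$w_k=\exp\big(-(3/2)^k\big),\qquad\omega_k=k^{-2}w_{k-1},\qquad\eta_k=k^{-4},\qquad N_k=\lceil\sqrt{m_k}\log^2m_k\rceil.$$
Note that $w_k=w_{k-1}^{3/2}$. We omit the index $k$ when it is clear.

*Step 1: The blocks.* Take $r$ from Lemma 1.4 with $\sigma=1$, so that $\varphi(t)=(t+1/m)^{-1}$. Put
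$$W=r^2+r',\qquad q(t)=\eta^{-1}\int_0^tW^2.$$
The error in Lemma 1.4 decays faster than every power of $1/k$, and $\varphi^2+\varphi'=0$. Hence
$$|r-\varphi|\le\eta,\qquad|W|\le\eta,\qquad0\le q(t)\le\eta t\qquad\text{on }[0,1].\tag{2.7}$$
Write the points of $H_k=Y_k\oplus\mathbb Re_{k+1}$ as $z=(\xi,t)$, and define $Z_k:H_k\to H_k$ by
$$Z_kz=w_k\Big[\big(\xi,\ q(t)-\|\xi\|^2r(t)\big)+\eta(1+\|z\|^4)z\Big]+\omega_k(\Theta\xi,0).$$
In the direction $(\xi_1,t_1)$, the derivative of the first term in the bracket has the quadratic form
$$\|\xi_1-r(t)t_1\xi\|^2+\big(\eta^{-1}W(t)^2-\|\xi\|^2W(t)\big)t_1^2\ \ge\ -\eta\|\xi\|^4t_1^2.$$
The derivative of the second term is at least $\eta(1+\|z\|^4)I$. Since $\Theta$ is skew-adjoint,
$$\langle Z_kz-Z_k\tilde z,z-\tilde z\rangle\ge w_k\eta_k\|z-\tilde z\|^2,\qquad z,\tilde z\in H_k.\tag{2.8}$$

The mapping $Z_k$ is a polynomial of degree at most $5N_k$, and $Z_k0=0$. By the bound on $|r|_1$, both $\sum_nc_n(Z_k)$ and the Lipschitz constant of $Z_k$ on the unit ball are at most
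$$w_ke^{O(N_k)}+\omega_k\le2\omega_k.\tag{2.9}$$

*Step 2: The mapping.* Let $\Pi_k$ be the orthogonal projection onto $H_k$, and put $G=\sum_{k\ge k_0}Z_k\Pi_k$. By (2.9), the homogeneous components of all the terms form a series that converges absolutely and uniformly on bounded sets. If $\rho<2$, then $(5N_k)^\rho=o(k)$. Only terms with $5N_k\ge n$ contribute to $c_n(G)$, so
$$\sup_n\ \exp(\exp(n^\rho))\,c_n(G)\le\sum_k2\omega_k\exp\big(\exp((5N_k)^\rho)\big)<\infty.$$
Thus $G\in\mathcal D_\rho$. By (2.8), $G$ is strictly monotone, so $0$ is its only zero.

On the unit ball, (2.8) and (2.9) give
$$\|Z_kz-Z_k\tilde z\|^2\le4w_{k-1}^{1/2}\langle Z_kz-Z_k\tilde z,z-\tilde z\rangle.$$
We may assume that $\sum_{k\ge k_0}4w_{k-1}^{1/2}\le1$. The Cauchy–Schwarz inequality then shows that $G$ is inverse $1$-strongly monotone on $\mathbb B$.

*Step 3: The curves.* Let $k>k_0$ and $\tau_k=w_k^{-1}\log m$. On $[0,\tau_k]$, define $u_k(\theta)=(\xi,t)\in H_k$ by
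$$s=\exp(-w_k\theta),\qquad\xi=s\exp(-\omega_k\theta\Theta)e,\qquad t=\sqrt{1-s^2+m^{-2}}-m^{-1}.$$
Then $0\le t\le\sqrt{1-s^2}$, so $u_k$ lies in $\mathbb B$. Also $u_k(0)=e_k$ and $\|u_k(\tau_k)-e_{k+1}\|\le2/m$. We have
$$\xi'=-w_k\xi-\omega_k\Theta\xi,\qquad t'=w_ks^2\varphi(t),$$
whence $\|u_k'\|\le2\omega_k$ and $\|u_k''\|\le(w_k+\omega_k)^2+3m^3w_k^2\le2\omega_k^2$.

Only the blocks $k-1$, $k$ and $k+1$ act on $u_k$. By (2.7), $\|u_k'+Z_ku_k\|\le4w_k\eta_k$. By (2.9), $\|Z_{k+1}\Pi_{k+1}u_k\|\le2\omega_{k+1}$. Finally, $\Pi_{k-1}u_k=(0,\langle\xi,e\rangle)$, so (2.6) and (2.7) give
$$\|Z_{k-1}\Pi_{k-1}u_k\|\le3w_{k-1}\eta_{k-1}\min\{1,4(\omega_k\theta)^{-2}\}.$$
Let $\varepsilon_k(\theta)$ be the sum of these three bounds and $2\omega_k^2$. This function is nonincreasing, $\sum_k\varepsilon_k(0)<\infty$, and
$$\int_0^{\tau_k}\varepsilon_k\le\big(4k^{-4}+2k^{-2}+2w_{k-1}^{1/2}\big)\log m_k+\frac{12k^2}{(k-1)^4}.$$
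The right side is summable, so Lemma 1.6 proves the second property.

For the last assertion, take $C=\mathbb B$, $\beta=1/2$ and $h=\gamma=1$, and let $(T,A,M)$ be $(I-G,0,0)$, $(I,G,0)$ or $(I,0,G)$. □

For minimization problems, the decrease of the objective permits a much weaker assumption, as well as variable step sizes.

**Theorem 2.3.** *Let $f:H\to\mathbb R$ be Fréchet differentiable, with $A=\nabla f$ inverse $\kappa$-strongly monotone on $C$. Let $B=\partial g$, where $g$ is a lower semicontinuous convex function with domain $C$. Assume that $f+g$ agrees on $C$ with a function $F\in\mathcal E_{4/3}$ and has a minimizer in the interior of $C$. Let $0<h\le h_n\le h'<2\kappa$, and let $\{x_n\}\subset C$ satisfy*
$$\sum_n\|x_{n+1}-(I+h_nB)^{-1}(x_n-h_nAx_n)\|<\infty.$$
*Then $\{x_n\}$ converges in norm to a minimizer of $f+g$.*

*Proof.* The iteration mappings are nonexpansive on $C$, and their fixed points are the minimizers. By Lemma 1.2, we may assume that there are no errors. We may also assume that $0\in\operatorname{int}C$ is a minimizer and that $F(0)=0$. The sequence is bounded, so there is $a_0\in(0,1]$ such that $-ax_n\in C$ for all $n$ and all $a\in[0,a_0]$. Below, $K$ denotes constants that depend only on the data, $h$, $h'$ and $x_0$.

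*Step 1: Energy inequalities.* Put $F_n=F(x_n)$. On $C$, the function $f$ is convex and $A$ is $\kappa^{-1}$-Lipschitz. Together with the subgradient inequality for $g$ at $x_{n+1}$, this gives, for $v\in C$,
$$2h_n(F_{n+1}-F(v))\le\|x_n-v\|^2-\|x_{n+1}-v\|^2+\Big(\frac{h_n}\kappa-1\Big)\|x_{n+1}-x_n\|^2.\tag{2.10}$$
The choice $v=x_n$ yields
$$\|x_{n+1}-x_n\|^2\le K(F_n-F_{n+1}).\tag{2.11}$$
For $n\ge1$, put $\nu_n=\|x_{n-1}\|^2-\|x_n\|^2+\|x_n-x_{n-1}\|^2$. Then (2.10) implies
$$2h_{n-1}(F_n-F(v))\le\nu_n+2\langle x_n-x_{n-1},v\rangle,\qquad v\in C.\tag{2.12}$$
Taking $v=0$ gives $\nu_n\ge2hF_n\ge0$, and (2.11) gives $\sum\nu_n<\infty$. Hence $F_n\downarrow0$. By Lemma 1.1, $\{x_n\}$ converges weakly to a minimizer $\bar x$.

If some $F_n$ vanishes, the sequence is eventually constant. Otherwise $L_n=-\log F_n$ is nondecreasing and tends to infinity. Since $F_n-F_{n+1}\le F_n(L_{n+1}-L_n)$, we get
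$$\|x_{n+1}-x_n\|^2\le K\nu_n(L_{n+1}-L_n).\tag{2.13}$$

*Step 2: Choice of a level.* Fix $n_0$ and put $\epsilon=\sum_{n>n_0}\nu_n>0$. Let $\Lambda\ge9$ be large. We argue as in F. Riesz's rising sun lemma. The function
$$\Psi(t)=\sum_{n>n_0,\ L_n<t}\nu_n-\frac{\epsilon t}\Lambda$$
is lower semicontinuous and tends to $+\infty$ as $t\to-\infty$. Let $\ell$ minimize it on $(-\infty,2\Lambda]$. From $-\epsilon\ell/\Lambda\le\Psi(\ell)\le\Psi(2\Lambda)\le-\epsilon$ we get $\ell\ge\Lambda$. From $\Psi(\ell)\le\Psi(\ell-u)$ we get
$$\sum_{n>n_0,\ \ell-u\le L_n<\ell}\nu_n\le\frac{\epsilon u}\Lambda,\qquad u>0.\tag{2.14}$$

Let $i$ be the last index with $L_i<\ell-\sqrt\Lambda$, and let $j$ be the first index with $L_j\ge\ell$. Both tend to infinity with $\Lambda$, so we may assume that $n_0<i<j$. By (2.13), the Cauchy–Schwarz inequality and (2.14) with $u=\sqrt\Lambda$,
$$\sum_{i<n<j-1}\|x_{n+1}-x_n\|\le\Big(K\frac{\epsilon}{\sqrt\Lambda}\cdot\sqrt\Lambda\Big)^{1/2}.$$
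The steps with $n=i$ and $n=j-1$ have lengths tending to $0$. Therefore, as $\Lambda\to\infty$,
$$\|x_i-x_j\|^2\le K\epsilon+o(1).\tag{2.15}$$

*Step 3: Reflection.* By (1.2), there is $d\le K\Lambda^{3/4}$ such that $s\mapsto F(sx_j)$ is within $e^{-2\Lambda}\le e^{-\ell}$ of a polynomial of degree at most $d$ on $[-1,1]$. On $[0,1]$, this function lies between $0$ and $e^{-\ell}$ by convexity. Lemma 1.3 gives
$$F(-ax_j)\le4e^{2d\sqrt a-\ell},\qquad0\le a\le1.$$
For $n_0<n\le i$, put
$$u_n=\ell-L_n>\sqrt\Lambda\ge3,\qquad a_n=\min\{a_0,u_n^2/(16d^2)\}.$$
Then $F(-a_nx_j)\le4e^{u_n/2-\ell}\le e^{u_n-\ell}=F_n$. So (2.12) with $v=-a_nx_j$ gives
$$2\langle x_n-x_{n-1},x_j\rangle\le\nu_n/a_n.$$
Writing $u_n^{-2}=\int_{u_n}^\infty2u^{-3}\,du$ and using (2.14), we find
$$\sum_{n_0<n\le i}\frac{\nu_n}{u_n^2}\le\int_{\sqrt\Lambda}^\infty\frac2{u^3}\cdot\frac{\epsilon u}\Lambda\,du=\frac{2\epsilon}{\Lambda^{3/2}}.$$
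Since $d^2\le K\Lambda^{3/2}$, it follows that
$$2\langle x_i-x_{n_0},x_j\rangle\le\frac\epsilon{a_0}+\frac{32d^2\epsilon}{\Lambda^{3/2}}\le K\epsilon.\tag{2.16}$$

Combining (2.15) and (2.16), we obtain
$$\|x_{n_0}-x_j\|^2=\|x_i-x_j\|^2+\big(\|x_{n_0}\|^2-\|x_i\|^2\big)+2\langle x_i-x_{n_0},x_j\rangle\le K\epsilon+o(1).$$
As $\Lambda\to\infty$, we have $x_j\rightharpoonup\bar x$. Hence $\|x_{n_0}-\bar x\|^2\le K\sum_{n>n_0}\nu_n$, which tends to $0$ as $n_0\to\infty$. □

The exponent $4/3$ is optimal as well.

**Theorem 2.4.** *On $H=\ell^2$ there are a convex function $f:H\to\mathbb R$ and a point $x_0\in\mathbb B$ with the following properties.*

1. *$f\in\mathcal E_\rho$ for every $\rho<4/3$, its only minimizer is $0$, and $\nabla f$ is inverse $1$-strongly monotone on $\mathbb B$.*
2. *For every $h\in(0,1]$, the gradient iterates $(I-h\nabla f)^nx_0$ and the proximal iterates $(I+h\nabla f)^{-n}x_0$ converge weakly to $0$ but not in norm. The same holds for the solution of $x'=-\nabla f(x)$, $x(0)=x_0$.*

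*Proof.* Let $\{e_k\}_{k\ge k_0}$ be an orthonormal basis, with $k_0$ again sufficiently large. Put
$$Q_k=m_k^{2m_k},\qquad w_k=\prod_{j=3}^kQ_j^{-3},\qquad\eta_k=Q_{k+1}^{-6},\qquad N_k=\lceil m_k^{3/2}\log^2m_k\rceil.$$
Then $w_k\le e^{-k^2}$, $N_k=O(k^{3/2}\log^5k)$ and $\log(1/\eta_k)=O(m_k\log m_k)$.

*Step 1: The blocks.* Our model function is
$$F_k(s,t)=s^{m+1}(t+1/m)^{-m}.$$
On $[0,1]^2$, its gradient and Hessian have norms at most $Q_k$, and $\nabla F_k(0,t)=0$.

Take $r$ from Lemma 1.4 with $\sigma=m/2$, so that $F_k=s^{m+1}\varphi(t)^2$. Put
$$W=(2+4/m)(r')^2-2rr''.$$
Let $q$ be the polynomial with $q''=W^2/\eta$ and $q(0)=q'(0)=0$, and define
$$P_k(s,t)=s^{m+1}r(t)^2+q(t)+\eta(s^2+t^2)^{m+2}.$$
In the direction $(s_1,t_1)$, the Hessian of the first term has the quadratic form
$$m(m+1)s^{m-1}\Big(r(t)s_1+\frac2msr'(t)t_1\Big)^2-s^{m+1}W(t)t_1^2.$$
Its first summand is nonnegative because $m$ is odd. The other two terms of $P_k$ contribute at least
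$$\big(\eta^{-1}W(t)^2+\eta s^{2m+2}\big)t_1^2\ge s^{m+1}|W(t)|t_1^2.$$
So $P_k$ is convex on $\mathbb R^2$. It vanishes at the origin and is positive elsewhere. Its degree is at most $4N_k$, and $|P_k|_1\le e^{O(N_k)}$.

The expression defining $W$ vanishes if $r$ is replaced by $\varphi$. On $[0,1]$, the function $\varphi$ and its first two derivatives are bounded by $e^{O(m\log m)}$. By Lemma 1.4, the functions $W$, $r^2-\varphi^2$ and $(r^2-\varphi^2)'$ are therefore bounded on $[0,1]$ by
$$\exp\big(O(m\log m)-\tfrac12m\log^2m\big)\le\eta.$$
In particular $|q'|\le\eta$ there, and
$$\|\nabla P_k-\nabla F_k\|\le e^{O(m)}\eta\le Q_{k+1}^{-5}\qquad\text{on }[0,1]^2.\tag{2.17}$$

*Step 2: The function.* Define
$$f(x)=\sum_{k\ge k_0}w_kP_k\big(\langle x,e_k\rangle,\langle x,e_{k+1}\rangle\big).$$
Since $N_k=o(k^2)$, this series, expanded into monomials, converges absolutely and uniformly on bounded sets together with its first two derivatives. Thus $f$ is convex, and $0$ is its only minimizer. If $\rho<4/3$, then $(4N_k)^\rho=o(k^2)$, so
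$$\sup_n\ e^{n^\rho}c_n(f)\le\sum_k\exp\big(-k^2+O(N_k)+(4N_k)^\rho\big)<\infty.$$
Hence $f\in\mathcal E_\rho$.

For large $k_0$, we have $0\le\nabla^2f\le I$ on $\mathbb B$. For $x,y\in\mathbb B$, integration along the segment gives $\nabla f(x)-\nabla f(y)=L(x-y)$, with $L$ self-adjoint and $0\le L\le I$. Since $L^2\le L$, the gradient is inverse $1$-strongly monotone on $\mathbb B$.

*Step 3: The curves.* Let $k>k_0$, and consider the gradient flow of $F_k$ starting at $(1,0)$:
$$\dot s=-(m+1)\Big(\frac s{t+1/m}\Big)^m,\qquad\dot t=m\Big(\frac s{t+1/m}\Big)^{m+1}.$$
It conserves $ms^2+(m+1)(t+1/m)^2$, so
$$(t+1/m)^2=\frac m{m+1}(1-s^2)+\frac1{m^2}\le1.$$
In particular $t\ge0$ and $s^2+t^2\le1$. While $s\ge1/m$, we have $\dot s\le-m^{-m}$. So $s$ reaches $1/m$ by time $Q_k$, and we stop the flow there. At that moment $(t+1/m)^2\ge1-1/m$, whence $t\ge1-2/m$.

Put $u_k(\theta)=s(w_k\theta)e_k+t(w_k\theta)e_{k+1}$. This curve lies in $\mathbb B$, starts at $e_k$, and is defined on an interval of length $\tau_k\le Q_k/w_k$. It satisfies
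$$\|u_k(\tau_k)-e_{k+1}\|\le3/m_k,\qquad\|u_k'\|\le w_kQ_k\le w_{k-1},\qquad\|u_k''\|\le w_k^2Q_k^2.$$
Only three blocks contribute to $\nabla f(u_k)$. By (2.17),
$$\begin{aligned}\|u_k'+\nabla f(u_k)\|&\le w_{k-1}\|\nabla P_{k-1}(0,s)\|+w_k\|\nabla(P_k-F_k)(s,t)\|+w_{k+1}\|\nabla P_{k+1}(t,0)\|\\&\le w_{k-1}Q_k^{-5}+w_kQ_{k+1}^{-5}+2w_{k+1}Q_{k+1}\\&\le4w_kQ_k^{-2}.\end{aligned}$$
Take the constant function $\varepsilon_k=4w_kQ_k^{-2}+w_k^2Q_k^2$. Both $\varepsilon_k$ and $\tau_k\varepsilon_k$ are at most $4/Q_k+w_{k-1}$, which is summable. Lemma 1.6 with $G=\nabla f$ gives the second property, except for the weak convergence of the flow. That follows from Bruck's theorem [7], by which the gradient trajectories of a convex function with a minimizer converge weakly to a minimizer. □

Taking $A=M=0$ and $\gamma=1$ in Theorem 2.1, and $T=I-G$ in Theorem 2.2, gives the following result on the Mann iteration.

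**Corollary 2.5.** *Let $T:C\to C$ be $\lambda$-strictly pseudocontractive, with a fixed point in the interior of $C$, and let $\beta\in(\lambda,1)$. If $T$ is the restriction of a continuous polynomial, or more generally of a member of $\mathcal D_2$, then the iteration $x_{n+1}=\beta x_n+(1-\beta)Tx_n$ converges in norm to a fixed point from every $x_0\in C$. With $\mathcal D_\rho$, $\rho<2$, in place of $\mathcal D_2$, this fails even for nonexpansive self-mappings of the unit ball of $\ell^2$.*

Theorem 2.4 also yields an analytic example that is Lipschitz on the whole space.

**Corollary 2.6.** *There is a real-analytic convex function $\tilde f$ on $\ell^2$, with a unique minimizer and a $1$-Lipschitz gradient, such that the real-analytic nonexpansive mapping $I-\nabla\tilde f$ has an orbit that converges weakly but not in norm.*

*Proof.* Take $f$ from Theorem 2.4 and put $J=(I+\nabla f)^{-1}$. The derivative $I+\nabla^2f(x)$ is invertible for every $x$, so $J$ is real-analytic by the analytic inverse function theorem [23]. The Moreau envelope $\tilde f(x)=f(Jx)+\frac12\|x-Jx\|^2$ is then real-analytic. It is convex, has the same minimizer as $f$, and has the $1$-Lipschitz gradient $I-J$. The orbit $\{J^nx_0\}$ converges only weakly. □

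**Remark 2.7.** The interior solution in Theorems 2.1 and 2.3 cannot be dispensed with. Hundal's example [3, 14] alternates the projections onto a hyperplane $e^\perp$, $\|e\|=1$, and onto a closed convex cone $C$. This is the forward-backward algorithm with $f(x)=\frac12\langle e,x\rangle^2$, $B=N_C$ and $h=1$, and it converges only weakly. We have not treated the variable parameters of (1.1) in Theorem 2.1. Our sharpness statements concern the exponents $2$ and $4/3$, and do not determine the exact logarithmic corrections.
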